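\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Soc}{\textsc{Soc-Stable}}

\title{Maximum Socially Stable Matching with Master Lists\\ Is Unique-Games-Hard to Approximate below $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching in a two-sided market is socially stable if no two agents who are adjacent in a given social graph would both rather be matched to each other. Askalidis, Immorlica and Pountourakis gave a $\frac32$-approximation algorithm for finding a largest such matching. They conjectured that the problem can be solved exactly in polynomial time when the preferences of one side follow a master list. The exact problem was later shown to remain {\sf NP}-hard, which left open whether master lists allow a better approximation.

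We show that, under the unique games conjecture, it is {\sf NP}-hard to achieve ratio $\frac32-\epsilon$ for any constant $\epsilon>0$, even if both sides follow master lists, the length of every list is bounded by a function of $\epsilon$, and the social graph is complete bipartite apart from a matching. Under the same conjecture, the construction gives the tight threshold $\frac32$ for maximum stable matching with ties and master lists. We also consider a fixed preference profile with two distinct lists per side, so that the social graph is the only input besides the numbers of agents. The problem is still {\sf NP}-hard, and under the small set expansion hypothesis it is {\sf NP}-hard to approximate within $\frac32-\epsilon$.
\end{abstract}

\section{Introduction}

In many matching markets the participants agree about who is better than whom. Universities order applicants by an examination score, hospitals order graduates by a national ranking, and buyers order sellers by a public rating. Agents may differ in which partners they are willing to consider, but they rank those partners according to a common \emph{master list}. This agreement greatly simplifies the theory of Gale and Shapley~\cite{GS}. With strict preferences and a master list on one side, there is a single stable matching, and it is found by letting the ranked agents choose in turn.

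It is natural to hope that master lists also simplify markets with limited communication. Askalidis, Immorlica and Pountourakis~\cite{AIP} modeled such markets by a \emph{social graph}, and called a matching \emph{socially stable} if none of its blocking pairs is an edge of this graph. One socially stable matching can be twice as large as another, and \Soc{} is the problem of finding a largest one. They gave a $\frac32$-approximation algorithm. Adapting a reduction of Hoefer and Wagner~\cite{HW}, they also showed that no smaller constant is achievable under the unique games conjecture (see also~\cite{AIKMP}). Their hard instances do not have master lists, and they conjectured that a master list on either side makes the problem polynomial-time solvable. Kwanashie~\cite[Theorem 5.3.4]{Kwa} then showed that deciding whether a perfect socially stable matching exists is {\sf NP}-complete with master lists on both sides. Schlotter and Cseh~\cite{SC} proved an analogue for matchings that must also be popular. These results concern exact solutions. We know of no earlier result that rules out a ratio well below $\frac32$ for master lists.

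In this paper we show that master lists do not improve the approximation ratio by any constant. Assuming the unique games conjecture, it is {\sf NP}-hard to tell markets with a perfect socially stable matching from markets in which every socially stable matching covers at most a $\frac23+\epsilon$ fraction of the agents (Theorem~\ref{thm:main}). This holds with master lists on both sides, and with every agent socially connected to all but at most one agent of the other side. If we do not insist on a perfect matching in the first case, the factor $\frac32-\epsilon$ also holds for lists whose length depends only on $\epsilon$. A proof of the unique games conjecture has recently been released~\cite{UGT}. We keep the conjecture as an explicit hypothesis; combined with~\cite{UGT}, these become plain {\sf NP}-hardness results.

The construction also applies to maximum stable matching with ties, which has a $\frac32$-approximation algorithm due to McDermid~\cite{McD}. For unrestricted preferences, Yanagisawa~\cite{Yan} proved hardness $\frac43-\epsilon$ under the unique games conjecture, and Dudycz, Manurangsi and Marcinkowski~\cite{DMM} proved hardness $\frac32-\epsilon$ under either of two stronger hypotheses. For master lists, Irving, Manlove and Scott~\cite{IMS} ruled out some constant ratio greater than one. We obtain $\frac32-\epsilon$ for master lists on both sides from the unique games conjecture (Corollary~\ref{cor:ties}).

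Finally, we ask what happens when the preferences carry no information at all. In a \emph{two-tier market}, each side has a master list and is split into an upper and a lower tier, and a pair is acceptable unless both its members are in the lower tiers. Only the social graph varies. We prove that \Soc{} is {\sf NP}-hard in these markets, and that $\frac32$ is again the best constant ratio under the small set expansion hypothesis (Theorem~\ref{thm:tier}). This proof is short, and we give it first.

Our main reduction starts from the vertex gadget of~\cite{HW,AIP}, but it needs a different analysis. A social edge that is inserted to forbid a configuration can also be used as a matching edge. In~\cite{HW,AIP} the instance is symmetric between men and women, so such edges are used in mirror-image pairs, which can be uncrossed. We obtain master lists by ranking the men and the women in opposite orders and keeping only edges that point forward. The symmetry is then lost, and the matching can move its badly matched men far away from its badly matched women, where they cannot block. Hypotheses with built-in expansion, like those in~\cite{Man,DMM}, prevent such a separation, but an arbitrary unique game does not. Our remedy is a hierarchy of edges in which each level reaches much farther in the unique game than the previous one and is ranked lower in the master lists. We show that every level roughly halves the number of agents left over by the levels below it. Within a level we use the biased long code and its analysis through Friedgut's theorem, as in Dinur and Safra~\cite{DS} and Khot and Regev~\cite{KR}, with several samples per vertex as in~\cite{KR,BK}. Ordered layers of long codes also appear in Svensson's work on vertex deletion problems~\cite{Sve}.

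\section{Preliminaries}

An instance of \Soc{} consists of a set of men $M$, a set of women $W$, a set of mutually \emph{acceptable} man--woman pairs, a strict order for each agent over his or her acceptable partners, and a bipartite social graph $G=(M\cup W,E)$. Every agent prefers any acceptable partner to being single. A \emph{matching} $\mu$ is a set of disjoint acceptable pairs, $|\mu|$ is the number of pairs, and $\mu$ is \emph{perfect} if nobody is single. An acceptable pair \emph{blocks} $\mu$ if each member prefers the other to his or her outcome in $\mu$. The matching is \emph{socially stable} if no edge of $G$ blocks it.

The men follow a \emph{master list} if there is one order on $W$ whose restriction to each man's acceptable partners is his preference order. The definition for the women is symmetric.

\paragraph{Example}
The following market is the template for our main reduction. Take a directed graph on nodes $1,\dots,n$ in which every arc $u\to v$ has $u<v$. Each node $v$ has a man $m_v$ and a woman $w_v$, and each of these two has an extra partner who accepts nobody else. The other acceptable pairs are $(m_v,w_v)$ for all $v$, and $(m_u,w_v)$ for all arcs $u\to v$. The master lists are
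\[
w_1\succ w_2\succ\dots\succ w_n\succ\text{extra women},\qquad
m_n\succ m_{n-1}\succ\dots\succ m_1\succ\text{extra men}.
\]
All pairs except the pairs $(m_v,w_v)$ are social edges. Since the two lists run in opposite directions, $m_v$ and $w_v$ are each other's first choice. So for any independent set $S$, we get a socially stable matching of size $n+|S|$ by matching the agents of $S$ to their extra partners and matching $m_v$ to $w_v$ for $v\notin S$.

There are other ways to exceed $n$, however. If the graph is the path $1\to2\to\dots\to n$, we can match $m_v$ to $w_{v+1}$ for all $v<n$ and give $w_1$ and $m_n$ their extra partners. The two agents with extra partners now lie at opposite ends of the graph. Most of our work goes into showing that matchings of this kind gain little.

\paragraph{Unique games}
A \emph{unique game} is a bipartite multigraph with sides $X$ and $Y$, together with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each edge $e$. A labeling $L:X\cup Y\to[R]$ satisfies $e=(x,y)$ if $\pi_e(L(x))=L(y)$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling. The unique games conjecture~\cite{Kho} (see~\cite{KR} for the unweighted form) states that for every $\eta>0$ there is an $R$ for which it is {\sf NP}-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

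We may assume that the multigraph is regular on each side, with degrees bounded by a function of $\eta$. This follows from the standard degree reduction~\cite{MR}, which we recall. Replace each $x\in X$ by $\deg(x)$ copies. Connect the old edges at $x$ to these copies by a $D$-regular bipartite expander with normalized second singular value at most $\lambda$, where $D$ depends only on $\lambda$. Each new edge inherits its endpoint in $Y$ and its permutation from its old edge. The value does not decrease, and by the expander mixing lemma it increases by at most $\lambda$. Doing the same on $Y$ leaves degree $D^2$ on $X$ and degree $D$ on $Y$.

For a walk $\omega$, let $\pi_\omega$ be the permutation that carries labels from its start to its end. It is the composition of the $\pi_e$ along $\omega$, with inverses on the steps from $Y$ to $X$. A random walk started at a uniform vertex of $X$ traverses a uniform edge in each step, and it is at a uniform vertex of $X$ after any even number of steps. Let $P$ be the operator of two steps of this walk, acting on functions on $X$ with the inner product $\langle f,g\rangle=\Ex_x f(x)g(x)$. It is the one-step averaging operator composed with its adjoint, so it is self-adjoint with eigenvalues in $[0,1]$.

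\paragraph{Monotone families}
Let $\nu_q$ be the distribution of a set $Z\subseteq[R]$ that contains each element independently with probability $q$. A family $\cA\subseteq 2^{[R]}$ is \emph{monotone} if it is closed under taking supersets. The \emph{total influence} of a family is
\[
I_q(\cA)=\sum_{\ell\in[R]}\Pr_{Z\sim\nu_q}\bigl[\text{exactly one of $Z\cup\{\ell\}$ and $Z\setminus\{\ell\}$ is in }\cA\bigr].
\]
We use two published results; see also~\cite{DS} for both.
\begin{itemize}
\item \emph{Russo's formula}~\cite{Rus}. If $\cA$ is monotone, then $\frac{\partial}{\partial q}\nu_q(\cA)=I_q(\cA)$. In particular, $\nu_q(\cA)$ is nondecreasing in $q$.
\item \emph{Friedgut's theorem}~\cite{Fri}. For all $\kappa,\tau>0$ there is a positive integer $J(\kappa,\tau)$, independent of $R$, with the following property. If $q\in[\frac14,\frac34]$ and $I_q(\cA)\le\kappa$, then $\nu_q(\cA\triangle\cB)\le\tau$ for some family $\cB$ in which membership depends on at most $J(\kappa,\tau)$ coordinates.
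\end{itemize}
The \emph{dual} of a monotone family $\cA$ is the monotone family $\cA^*=\{Z:[R]\setminus Z\notin\cA\}$. Taking complements gives
\begin{equation}\label{eq:dual}
\nu_{1-q}(\cA^*)=1-\nu_q(\cA)\qquad\text{and}\qquad I_{1-q}(\cA^*)=I_q(\cA).
\end{equation}

\section{Hardness for a Fixed Preference Profile}

A \emph{two-tier market} with parameters $n$ and $b$ has $n$ upper agents and $b$ lower agents on each side. Both sides follow master lists in which the upper agents come first. An upper agent accepts everyone on the other side, and a lower agent accepts exactly the upper agents. Up to renaming, the preferences are determined by $n$ and $b$. With a single tier ($b=0$), every stable matching is perfect and \Soc{} is trivial.

We reduce from the balanced biclique problem. Let $H$ be a bipartite graph with sides $U$ and $U'$, each of size $h$. Let $\beta$ be the largest integer such that $H$ contains a complete bipartite subgraph with $\beta$ vertices on each side. Given integers $K\ge1$ and $b\ge0$, we build a two-tier market with $n=Kh$ as follows. For each $i\in[K]$, \emph{layer} $i$ consists of upper men $m_{i,a}$ for $a\in U$ and upper women $w_{i,a'}$ for $a'\in U'$. The men rank the upper women by increasing layer, and the women rank the upper men by decreasing layer. The order within a layer is arbitrary. The social edges are the pairs
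\[
(m_{i,a},w_{j,a'})\quad\text{such that } i<j \text{ and } (a,a')\text{ is not an edge of }H .
\]

\begin{lemma}\label{lem:tieryes}
If $b=Kk$ for an integer $k\le\beta$, then the market has a perfect socially stable matching.
\end{lemma}
\begin{proof}
Fix a biclique of $H$ with $k$ vertices per side. Match its copies in all layers to the lower agents, and match the remaining upper agents within their own layers. An agent matched within a layer prefers that partner to all of his or her social neighbors. No social edge joins two copies of biclique vertices, and the lower agents have no social edges. Hence no social edge blocks.
\end{proof}

\begin{lemma}\label{lem:tierno}
Every socially stable matching $\mu$ satisfies $|\mu|\le n+K\beta+h$.
\end{lemma}
\begin{proof}
Call an upper agent \emph{exposed} if he or she is not matched to an upper agent. There are equally many exposed men and exposed women, say $g$ of each. No two lower agents are matched to each other, so $|\mu|\le(n-g)+2g=n+g$. It suffices to show that $g\le K\beta+h$.

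This is clear if no layer has more than $\beta$ exposed women. Otherwise let $j$ be the last layer that does. Call a man in layers $1,\dots,j$ \emph{late} if he is not matched to a woman in these layers. Suppose that a layer $i<j$ has more than $\beta$ late men. By the definition of $\beta$, one of them and some exposed woman of layer $j$ correspond to a non-edge of $H$. These two form a social edge that blocks $\mu$, which is impossible. So there are at most $(j-1)\beta+h$ late men.

Layers $1,\dots,j$ contain equally many men and women. Thus at most $(j-1)\beta+h$ of their women are not matched to their men, and this bounds the number of exposed women in these layers. The remaining layers have at most $(K-j)\beta$ exposed women.
\end{proof}

Deciding whether $\beta\ge k$ is {\sf NP}-complete~\cite{GJ}. Moreover, Manurangsi~\cite[Lemma 9]{Man} proved that under the small set expansion hypothesis of~\cite{RS}, for every $\delta>0$ it is {\sf NP}-hard to distinguish $\beta\ge(\frac12-\delta)h$ from $\beta<\delta h$.

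\begin{theorem}\label{thm:tier}
Deciding whether a two-tier market has a perfect socially stable matching is {\sf NP}-complete. Under the small set expansion hypothesis, for every constant $\epsilon>0$ it is {\sf NP}-hard to approximate \Soc{} within $\frac32-\epsilon$ in two-tier markets.
\end{theorem}
\begin{proof}
Membership in {\sf NP} is clear. For hardness, take $K=h+1$ and $b=Kk$. If $\beta\ge k$, Lemma~\ref{lem:tieryes} gives a perfect socially stable matching. If $\beta\le k-1$, Lemma~\ref{lem:tierno} bounds the optimum by $n+b-1$.

For the second statement, take $K=\lceil1/\delta\rceil$ and $b=K\lceil(\frac12-\delta)h\rceil$. The optimum is at least $(\frac32-\delta)n$ in the first case of Manurangsi's result, and at most $(1+2\delta)n$ in the second. The ratio of these bounds tends to $\frac32$ as $\delta\to0$.
\end{proof}

\section{Hardness of Approximation with Master Lists}

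We now give the reduction from unique games. Fix an integer $d\ge8$, which will depend only on $\epsilon$, and set
\[
p=\frac12-\frac1d,\qquad t_r=d^{6r}\ \ (r\in[d]),\qquad J=J(d^4,d^{-2}),\qquad
\eta=\min\Bigl\{\frac1{d^3J^2},\ \frac1{2d^3t_d}\Bigr\}.
\]
Take a unique game with the alphabet size $R$ that the conjecture provides for this $\eta$. As explained above, we assume that it is regular on each side and has bounded degrees. We first build a directed graph, and then a market.

\paragraph{Seeds and ports}
A \emph{seed} $s$ consists of
\begin{itemize}
\item a \emph{root} $x_s\in X$;
\item a string $\sigma\in(\mathbb Z/2d\mathbb Z)^R$, which determines the set $Z_s=\{\ell\in[R]:\sigma_\ell\in\{1,\dots,d-2\}\}$;
\item for all $r,k\in[d]$, a walk $\omega_{r,k}$ of length $2t_r$ that starts at $x_s$.
\end{itemize}
In a uniformly random seed, the root is uniform, and given the root the walks are independent random walks. The set $Z_s$ is independent of the root and the walks, and has distribution $\nu_p$.

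Let $z_{r,k}\in X$ be the end of $\omega_{r,k}$. The \emph{$r$-ports} of $s$ are the $d$ pairs
\[
\bigl(z_{r,k},\ \pi_{\omega_{r,k}}(Z_s)\bigr),\qquad k\in[d].
\]
Two seeds, not necessarily distinct, \emph{$r$-conflict} if the first has an $r$-port $(z,A)$ and the second has an $r$-port $(z,A')$ at the same vertex $z$, with $A\cap A'=\emptyset$.

\paragraph{The directed graph}
The \emph{layers} are the integers $0,\dots,d^d-1$. For $0\le r\le d$, an \emph{$r$-block} is a set of layers of the form $\{ad^r,\dots,(a+1)d^r-1\}$ with $a$ an integer. Thus a $0$-block is a single layer, and for $r\geq1$ an $r$-block consists of $d$ consecutive $(r-1)$-blocks.

A \emph{node} is a pair $v=(i,s)$ of a layer and a seed. It inherits the root $x_v$, the set $Z_v$, the walks and the ports of its seed. Let $n$ be the number of nodes. For layers $i<j$, let $r$ be the least number such that $i$ and $j$ lie in a common $r$-block. We put an \emph{arc of level $r$} from $(i,s)$ to $(j,s')$ whenever $s$ and $s'$ $r$-conflict.

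A \emph{cloud} is a set of $(2d)^R$ nodes that differ only in the string $\sigma$. Order the nodes linearly so that the layers appear in increasing order and each cloud is consecutive. Finally, let
\[
b=p\Bigl(1-\frac1d\Bigr)n\ \ge\ \Bigl(\frac12-\frac2d\Bigr)n .
\]
This is an integer, because $p(2d)^R$ is an integer and the number of clouds is divisible by $d$.

\paragraph{The market}
Each node $v$ has a \emph{core} man $m_v$ and a \emph{core} woman $w_v$. There are also $b$ \emph{outer} men and $b$ \emph{outer} women. The acceptable pairs are $(m_v,w_v)$ for each node $v$, the pair $(m_u,w_v)$ for each arc $u\to v$, and all man--woman pairs consisting of a core agent and an outer agent. The master lists are as follows.
\begin{quote}
Men: the core women in increasing order of nodes, then the outer women in a fixed order.

Women: the core men in decreasing order of nodes, then the outer men in a fixed order.
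\end{quote}
The social graph contains every man--woman pair except the pairs $(m_v,w_v)$. Call this instance $I$. For fixed $d$ we have $n=O(|X|)$, and $I$ is built in polynomial time.

\begin{lemma}\label{lem:yes}
If the unique game has value at least $1-\eta$, then $I$ has a perfect socially stable matching.
\end{lemma}
\begin{proof}
Let $L$ satisfy at least a $1-\eta$ fraction of the edges. The walks of a random seed make at most $2d^2t_d$ steps in total, each along a uniform edge. They therefore use an unsatisfied edge with probability at most $2d^2t_d\eta\le1/d$. So we can select exactly a $1-1/d$ fraction of the clouds in such a way that the walks of the selected clouds use only satisfied edges. Let
\[
S=\{v: v\text{ lies in a selected cloud and }L(x_v)\in Z_v\}.
\]
Then $|S|=b$. Every port $(z,A)$ of a node of $S$ has $L(z)\in A$, so no arc joins two nodes of $S$.

For $v\notin S$, match $m_v$ to $w_v$. Match the men of $S$ to the outer women in master list order, the best to the best, the second to the second, and so on. Match the women of $S$ to the outer men in the same way. This matching is perfect.

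Arcs lead to later layers, so $m_v$ and $w_v$ are each other's first choice. Thus no agent of a node outside $S$ is in a blocking pair. An agent of $S$ and an outer agent do not block, because they were matched in master list order. The only acceptable pairs within $S$ are the pairs $(m_v,w_v)$, which are not social edges.
\end{proof}

For the other direction we isolate the one consequence of stability that we need. A pair $(m_u,w_v)$ has \emph{level $r\ge1$} if $u\to v$ is an arc of level $r$, and it has \emph{level $0$} if $u$ and $v$ lie in the same cloud. Consider a set of disjoint pairs of core agents, each of which has a level. A core agent is \emph{$r$-open} if he or she is in no pair of the set that has level at most $r$. We call the set \emph{greedy} if, for every $r\in[d]$, no $r$-open man and $r$-open woman form a pair of level $r$.

\begin{lemma}\label{lem:greedy}
In a socially stable matching of $I$, the pairs consisting of two core agents form a greedy set.
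\end{lemma}
\begin{proof}
Blocks are intervals of layers. So if a core man forms pairs of different levels with two women, the woman of the higher level lies in a strictly later layer, and he ranks her lower. Likewise, for a core woman, the man of the higher level lies in a strictly earlier layer, and she ranks him lower.

An $r$-open agent is single, or has an outer partner, or is matched at a level above $r$. In each case the agent strictly prefers any partner of level $r$. Pairs of level $r\ge1$ are acceptable social edges, so none of them has two $r$-open members.
\end{proof}

The next lemma is the only place where we use that the game has small value. Given a monotone family at each vertex of $X$, it says that nearly all seeds whose $r$-ports lie in these families are rooted where the families have average measure close to one.

\begin{lemma}\label{lem:sample}
Suppose that the unique game has value at most $\eta$. Let $r\in[d]$ and $q\in[p,1-p]$, and let $(\cA_z)_{z\in X}$ be monotone families with $\Ex_z I_q(\cA_z)\le d^2$. Put $\alpha(z)=\nu_q(\cA_z)$ and $\phi=P^{t_r}\alpha$. Let $T$ be the set of seeds all of whose $r$-ports $(z,A)$ satisfy $A\in\cA_z$. Then, for a uniformly random seed $s$,
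\[
\Ex_s\bigl[\mathbf 1_T(s)\,(1-\phi(x_s))\bigr]\le\frac6d .
\]
\end{lemma}
\begin{proof}
If $I_q(\cA_z)\le d^4$, Friedgut's theorem gives a family $\cB_z$ that depends on a set $C_z$ of at most $J$ coordinates and satisfies $\nu_q(\cA_z\triangle\cB_z)\le d^{-2}$. For the other vertices $z$, let $\cB_z$ and $C_z$ be empty. By Markov's inequality these other vertices form at most a $d^{-2}$ fraction of $X$. Hence $\gamma(z)=\nu_q(\cA_z\triangle\cB_z)$ satisfies $\Ex_z\gamma(z)\le2d^{-2}$.

For a walk $\omega$ that ends at $z\in X$, write $C(\omega)=\pi_\omega^{-1}(C_z)$.

\begin{claim}\label{cl:lists}
Let $x\in X$ be uniform, and let $\omega,\omega'$ be independent random walks of length $2t_r$ from $x$. Then $\Pr[C(\omega)\cap C(\omega')\ne\emptyset]\le J^2\eta$.
\end{claim}
\begin{proof}
Label the vertices of the game independently at random as follows. Each vertex of $X$ draws a random walk of length $2t_r$ from itself, and each vertex of $Y$ draws one of length $2t_r-1$. A vertex that drew the walk $\xi$ takes a uniform label from $C(\xi)$, or an arbitrary label if this set is empty.

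For a uniform edge $e=(x,y)$, consider the walk drawn by $x$, and the walk consisting of $e$ followed by the walk drawn by $y$. These two walks are distributed as $\omega$ and $\omega'$. Whenever $C(\omega)$ and $C(\omega')$ meet, $e$ is satisfied with conditional probability at least $J^{-2}$. The claim follows, since the expected fraction of satisfied edges is at most $\eta$.
\end{proof}

Fix the root and the walks of a seed, and abbreviate $\omega_k=\omega_{r,k}$ and $z_k=z_{r,k}$. Call this choice \emph{bad} if the sets $C(\omega_1),\dots,C(\omega_d)$ are not pairwise disjoint. By Claim~\ref{cl:lists}, a random choice is bad with probability at most $d^2J^2\eta\le1/d$. If the choice is not bad, then
\begin{align*}
\Pr_{Z\sim\nu_p}\bigl[\forall k:\pi_{\omega_k}(Z)\in\cA_{z_k}\bigr]
&\le\Pr_{Z\sim\nu_q}\bigl[\forall k:\pi_{\omega_k}(Z)\in\cA_{z_k}\bigr]\\
&\le\prod_{k}\nu_q(\cB_{z_k})+\sum_k\gamma(z_k)
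\ \le\ \prod_k\alpha(z_k)+2\sum_k\gamma(z_k).
\end{align*}
The first inequality holds because the event is monotone and $q\ge p$. The second holds because the events $\pi_{\omega_k}(Z)\in\cB_{z_k}$ depend on disjoint sets of coordinates of $Z$. The third holds because all factors lie in $[0,1]$ and $|\nu_q(\cB_z)-\alpha(z)|\le\gamma(z)$.

Given the root $x$, the vertices $z_k$ are independent, so the expectation of $\prod_k\alpha(z_k)$ is $\phi(x)^d$. Without conditioning, each $z_k$ is uniform. We multiply by $1-\phi(x)\in[0,1]$, take expectations, and add the probability of a bad choice:
\[
\Ex_s\bigl[\mathbf 1_T(s)(1-\phi(x_s))\bigr]\le\Ex_x\bigl[\phi(x)^d(1-\phi(x))\bigr]+\frac4d+\frac1d\le\frac6d .
\]
The last step uses $y^d(1-y)\le1/d$ for $y\in[0,1]$.
\end{proof}

We also need that a function averaged at the scale of level $r$ hardly changes along pairs of lower level.

\begin{lemma}\label{lem:smooth}
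Let $r\in[d]$, let $\alpha:X\to[0,1]$, and put $\phi=P^{t_r}\alpha$. There is a nonnegative function $\Delta$ on seeds, with $\Ex_s\Delta(s)\le1/d$, such that
\[
|\phi(x_u)-\phi(x_v)|\le\Delta(s)+\Delta(s')
\]
whenever $u=(i,s)$ and $v=(j,s')$ are nodes and the pair $(m_u,w_v)$ has level less than $r$.
\end{lemma}
\begin{proof}
Define
\[
\Delta(s)=\sum_{r'=1}^{r-1}\ \sum_{k=1}^d|\phi(x_s)-\phi(z_{r',k})|,
\]
where the $z_{r',k}$ are the ends of the walks of $s$. In a pair of level $0$ the two roots are equal. In a pair of level $r'\in[r-1]$ the two seeds have $r'$-ports at a common vertex, and the inequality follows from the triangle inequality.

To bound the mean, fix $r'<r$ and $k$, and write $t=t_r$ and $t'=t_{r'}$. Since $\langle\alpha,\alpha\rangle\le1$ and the eigenvalues of $P$ lie in $[0,1]$,
\begin{align*}
\Ex_s\bigl(\phi(x_s)-\phi(z_{r',k})\bigr)^2
&=2\bigl\langle\alpha,(P^{2t}-P^{2t+t'})\alpha\bigr\rangle
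\le2\max_{\lambda\in[0,1]}\lambda^{2t}(1-\lambda^{t'})\\
&\le2t'\max_{\lambda\in[0,1]}\lambda^{2t}(1-\lambda)\le\frac{t'}{t}\le d^{-6}.
\end{align*}
By the Cauchy--Schwarz inequality, each of the at most $d^2$ terms of $\Delta$ has mean at most $d^{-3}$.
\end{proof}

We now combine the two lemmas.

\begin{lemma}\label{lem:no}
If the unique game has value at most $\eta$, then every greedy set of pairs covers all but at most $16n/d$ of the core men.
\end{lemma}
\begin{proof}
For $0\le r\le d$, let $\rho_rn$ be the number of $r$-open men. This is also the number of $r$-open women. We will show that
\begin{equation}\label{eq:halve}
2\rho_r\le\rho_{r-1}+\frac{15}{d}\qquad\text{for all }r\in[d].
\end{equation}
Since $\rho_0\le1$, this gives $\rho_d\le2^{-d}+15/d\le16/d$, which is the statement of the lemma.

Fix $r\in[d]$ and an $r$-block. Let $Q_1,\dots,Q_d$ be its $(r-1)$-blocks in increasing order, and let $n'$ be the number of nodes in each of them. Let $M_c$ and $W_c$ be the sets of $r$-open men and women in the layers of $Q_c$. Let $M'_c\supseteq M_c$ and $W'_c\supseteq W_c$ be the sets of $(r-1)$-open men and women in these layers. For a function $\phi$ on $X$ and a set $F$ of core agents, write $\phi[F]$ for the sum, over the agents of $F$, of the value of $\phi$ at the root of the agent's node.

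For $0\le c\le d$ and $z\in X$, define the monotone family
\[
\cA_{c,z}=\{Z\subseteq[R]: Z\supseteq A\text{ for some $r$-port $(z,A)$ of a man in }M_1\cup\dots\cup M_c\}.
\]
Then $\emptyset=\cA_{0,z}\subseteq\cA_{1,z}\subseteq\dots\subseteq\cA_{d,z}$. By Russo's formula,
\[
\int_p^{1-p}\sum_{c=1}^d\Ex_zI_q(\cA_{c,z})\,\mathrm{d}q\le d .
\]
The interval has length $2/d$, so we can fix one $q\in[p,1-p]$ such that $\Ex_zI_q(\cA_{c,z})\le d^2$ for all $c$. Put $\alpha_c(z)=\nu_q(\cA_{c,z})$ and $\phi_c=P^{t_r}\alpha_c$. Pointwise, we have $0=\phi_0\le\phi_1\le\dots\le\phi_d\le1$.

\begin{claim}\label{cl:three}
For each $c\in[d]$,
\[
\text{\rm(a) }\ \phi_c[M_c]\ge|M_c|-\frac{6n'}d,\qquad
\text{\rm(b) }\ \phi_{c-1}[W_c]\le\frac{6n'}d,\qquad
\text{\rm(c) }\ \phi_c[M'_c]\le\phi_c[W'_c]+\frac{2n'}d .
\]
\end{claim}
\begin{proof}
(a) Every $r$-port $(z,A)$ of a man in $M_c$ has $A\in\cA_{c,z}$. Apply Lemma~\ref{lem:sample} to the families $\cA_{c,z}$ and sum over the layers of $Q_c$, each of which contains every seed once. This gives $(1-\phi_c)[M_c]\le6n'/d$.

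(b) Let $(z,A')$ be an $r$-port of a woman in $W_c$. If $[R]\setminus A'$ were in $\cA_{c-1,z}$, then some man in $M_1\cup\dots\cup M_{c-1}$ would have an $r$-port $(z,A)$ with $A\cap A'=\emptyset$. He lies in the same $r$-block as she does and in an earlier $(r-1)$-block, so the two would form a pair of level $r$. Both are $r$-open, which contradicts greediness. Hence $A'\in\cA^*_{c-1,z}$.

By~\eqref{eq:dual}, Lemma~\ref{lem:sample} applies to the families $\cA^*_{c-1,z}$ with bias $1-q\in[p,1-p]$, and its function $\phi$ is then $1-\phi_{c-1}$. Summing over the layers of $Q_c$ gives (b).

(c) A pair of level less than $r$ lies within an $(r-1)$-block. So the men of $Q_c$ outside $M'_c$ are paired one-to-one with the women of $Q_c$ outside $W'_c$, by pairs of level less than $r$. The sum of $\phi_c$ over all men of $Q_c$ equals its sum over all women of $Q_c$. Therefore
\[
\phi_c[M'_c]-\phi_c[W'_c]=\sum_{(m_u,w_v)}\bigl(\phi_c(x_v)-\phi_c(x_u)\bigr),
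\]
where the sum is over these pairs. Each node of $Q_c$ occurs at most once as $u$ and at most once as $v$. By Lemma~\ref{lem:smooth}, the sum is at most $2n'\,\Ex_s\Delta(s)\le2n'/d$.
\end{proof}

Let $\theta_c=\Ex_x(\phi_c(x)-\phi_{c-1}(x))$, so that $\sum_{c}\theta_c\le1$. Since $\phi_c-\phi_{c-1}$ is nonnegative and the roots of the nodes of $Q_c$ are uniformly distributed, we have $\phi_c[W_c]\le\phi_{c-1}[W_c]+n'\theta_c$. Using parts (a), (c) and (b) of Claim~\ref{cl:three} in turn, we get
\begin{align*}
|M_c|-\frac{6n'}d\ \le\ \phi_c[M'_c]\ &\le\ \phi_c[W'_c]+\frac{2n'}d\\
&\le\ |W'_c|-|W_c|+\phi_c[W_c]+\frac{2n'}d\\
&\le\ |W'_c|-|W_c|+n'\theta_c+\frac{8n'}d .
\end{align*}
Summing over $c\in[d]$ gives
\[
\sum_c\bigl(|M_c|+|W_c|\bigr)\le\sum_c|W'_c|+15n'.
\]
There are $n/(dn')$ different $r$-blocks. Adding up their inequalities and dividing by $n$ gives~\eqref{eq:halve}.
\end{proof}

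Lemmas~\ref{lem:yes}, \ref{lem:greedy} and~\ref{lem:no} yield our main result.

\begin{theorem}\label{thm:main}
Assume the unique games conjecture and fix $\epsilon>0$. Consider instances of \Soc{} in which both sides follow master lists and the social graph is a complete bipartite graph minus a matching.
\begin{enumerate}
\item For such instances with $N$ agents per side, it is {\sf NP}-hard to distinguish those that have a perfect socially stable matching from those in which every socially stable matching has size at most $(\frac23+\epsilon)N$.
\item It is {\sf NP}-hard to approximate \Soc{} within $\frac32-\epsilon$ on such instances, even if the number of acceptable partners of each agent is bounded by a constant that depends only on $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The instance $I$ has $N=n+b\ge(\frac32-\frac2d)n$ agents per side. If the game has value at least $1-\eta$, then $I$ has a perfect socially stable matching by Lemma~\ref{lem:yes}.

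Suppose that the value is at most $\eta$, and let $\mu$ be socially stable. By Lemmas~\ref{lem:greedy} and~\ref{lem:no}, $\mu$ has $n-g$ pairs of two core agents, where $g\le16n/d$. Every other pair of $\mu$ contains one of the remaining $2g$ core agents. Hence
\[
|\mu|\le n+g\le\Bigl(1+\frac{16}d\Bigr)n\le\frac{1+16/d}{3/2-2/d}\,N .
\]
Taking $d$ large proves the first statement.

For the second, replace the outer agents by $2n$ new ones, one for each core agent. Each new agent is acceptable only to his or her own core agent, and the new agents come last in the master lists. The social graph again contains all pairs except the pairs $(m_v,w_v)$.

If the value is at least $1-\eta$, take the set $S$ from the proof of Lemma~\ref{lem:yes}. Match its agents to their outer partners, and match $m_v$ to $w_v$ for $v\notin S$. A single outer agent is acceptable only to an agent who has his or her first choice, so the argument of that lemma shows that this matching is socially stable. Its size is $n+b$. If the value is at most $\eta$, the bound $(1+16/d)n$ still holds. Indeed, its proof used only two facts about outer agents: they are ranked below core agents, and they are not acceptable to each other.

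Finally, the roots of two conflicting seeds are at distance at most $4t_d$ in the game. The degrees of the game, the number of seeds with a given root, and the number of layers are all bounded by functions of $d$. So is the length of every list.
\end{proof}

The algorithm of~\cite{AIP} achieves ratio $\frac32$ on all instances, so the constants $\frac23$ and $\frac32$ in Theorem~\ref{thm:main} cannot be improved unless ${\sf P}={\sf NP}$. The model of~\cite{AIP} also allows acceptability to be one-sided. In that model we may let every man accept every woman and leave the women's lists unchanged, which affects neither the individually rational matchings nor their blocking pairs. The first statement of the theorem thus holds even if all men have the very same complete list.

We end with the application to ties. Here preferences and master lists may contain ties, and there is no social graph. A matching is \emph{weakly stable} if no two mutually acceptable agents strictly prefer each other to their outcomes. The idea of matching the unselected part of a long code to itself along disjoint sets comes from work of Dudycz, Lewandowski and Marcinkowski~\cite{DLM} on minimum maximal matching.

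\begin{corollary}\label{cor:ties}
Under the unique games conjecture, for every constant $\epsilon>0$ it is {\sf NP}-hard to approximate the maximum size of a weakly stable matching within $\frac32-\epsilon$, even if both sides follow master lists with ties.
\end{corollary}
\begin{proof}
Modify $I$ in two ways. In both master lists, make each cloud a tie. Also, replace the acceptable pairs $(m_v,w_v)$ by all pairs $(m_u,w_v)$ such that $u$ and $v$ lie in the same cloud and $Z_u\cap Z_v=\emptyset$. These pairs have level $0$.

Agents in different layers are never tied. So the proof of Lemma~\ref{lem:greedy} shows that the core pairs of a weakly stable matching form a greedy set. If the game has value at most $\eta$, then Lemma~\ref{lem:no} bounds the size of such a matching by $(1+16/d)n$, as before.

Suppose that the value is at least $1-\eta$. Take $L$, the selected clouds and $S$ from the proof of Lemma~\ref{lem:yes}, and match the agents of $S$ to the outer agents as we did there. For $u\notin S$, match $m_u$ to $w_v$, where $v$ is the following node of the same cloud. If the cloud is not selected, add $d$ to every coordinate of the string of $u$. If it is selected, add $d$ to every coordinate except $L(x_u)$.

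This map permutes the nodes outside $S$. A shifted coordinate cannot belong to both $Z_u$ and $Z_v$, and in a selected cloud the coordinate $L(x_u)$ belongs to neither. So these pairs are acceptable, and the matching is perfect, of size $n+b$. Every core agent outside $S$ has a partner from his or her top tie. No two agents of $S$ are acceptable to each other, because $S$ spans no arc and two nodes of $S$ in one cloud have sets that share the label of their root. Agents of $S$ do not block with outer agents, as before. Hence the matching is weakly stable, and taking $d$ large completes the proof.
\end{proof}

\section{Conclusions and Future Work}

We have shown that, under the unique games conjecture, the approximation threshold of \Soc{} remains $\frac32$ when both sides follow master lists. This holds even though each agent is socially connected to all but at most one agent of the other side, whereas with a complete social graph the problem is solved by deferred acceptance. The same threshold holds, under the same conjecture, for weakly stable matchings with ties and master lists. In two-tier markets the problem is {\sf NP}-hard, and it has threshold $\frac32$ under the small set expansion hypothesis.

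Two questions remain open. The first is whether the threshold for two-tier markets follows from the unique games conjecture alone. Our hierarchy controls which pairs can be matched by choosing which pairs are acceptable, and a two-tier market offers no such choice. The second concerns short lists. The list lengths in Theorem~\ref{thm:main} grow very quickly as $\epsilon$ shrinks, so master lists might still allow a better ratio than general preferences when lists have a given small length.

\end{document}
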